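\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{indentfirst}
\usepackage[hidelinks]{hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Hc}{H_{\mathrm{c}}}
\newcommand{\TT}{\mathsf{T}}

\title{\textbf{Saddle Duality and Growth of the Topology of Global Minima for Wide Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

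\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the topology of a loss landscape grows with width. For a two-layer network with a tame activation (such as tanh, ReLU or GELU), any samples and any loss level that training can get below, we prove that the total mod $2$ Betti number of the open sublevel set at width $m$ is $\rho^{m+o(m)}$ for an \emph{integer} $\rho\ge1$. The same holds for the set of interpolating global minima, for almost all labels. We compute $\rho$ through a duality with the saddle branches of Zhang, Zhang and Luo. Furthermore, we prove $r\le\rho(2\rho+3d+2)$, where $d$ is the input dimension and $r$ is the least width at which the set is non-empty. Hence every task that needs more than $3d+4$ neurons has a solution set with exponentially many holes. The theorem on sublevel sets extends to any one hidden layer of a deep network.
\end{abstract}

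\section{Introduction}

Wide neural networks are easier to train than narrow ones, and a common explanation is that width simplifies the loss landscape. The rigorous evidence concerns its coarsest features. Under mild assumptions, once there are more neurons than samples, spurious valleys disappear \cite{Venturi}, sublevel sets are connected \cite{Nguyen}, and the global minima generically form a manifold of known dimension \cite{Cooper}. These results do not say whether that manifold comes to resemble a convex set as the width keeps growing.

Another line of work describes the critical points of positive loss. Splitting a neuron carries critical points of a narrow network into a wider one \cite{Fukumizu,Embedding,Simsek}. Zhang, Zhang and Luo \cite{ZZL} observed that splitting misses much of the critical set. A neuron with zero output weight may sit anywhere on a zero set $\calM$ determined by the residual. The critical points representing one function therefore come in branches of the form $\bR^N\times\calM^l$, and the branches with $l>0$ consist of saddles. These \emph{saddle branches} lie at positive loss, and their meaning for the rest of the landscape was left open.

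In this paper, we show that the powers $\calM^m$, taken over a cone of residuals, determine the cohomology of the global minima and of every open sublevel set. Width then enters only as an exponent, which lets us find the exact growth rate for each individual data set. Our contributions are the following.
\begin{itemize}
\item[(a)] The total Betti number grows like $\rho^{m+o(m)}$, where $\rho$ is an integer defined by a finite construction on the sets $\calM$. In particular it is either bounded or exponential in the width.
\item[(b)] The rate is large whenever narrow networks fail: $\rho\ge\sqrt{r/2}-d-1$ if $r$ neurons are needed. For almost all labels on $n>(d+1)(3d+4)$ inputs that can be interpolated, the global minima have exponentially many holes.
\item[(c)] These holes cannot be filled below a positive loss that is independent of the width. They force exponentially many saddles on small Morse regularizations of the loss. Modulo permutations of neurons, the rational Betti numbers grow at most polynomially.
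\end{itemize}

\section{Related Works}

\textbf{Geometry of critical sets.} Splitting embeddings go back to \cite{Fukumizu} and were developed in \cite{Embedding,Simsek}; see \cite{Ding} for a recent study of the minima and saddles they produce. Saddle branches were described in \cite{ZZL} and studied for deep networks in \cite{ZZL2}. We take the product structure $\calM^l$ from \cite{ZZL}, although our proofs do not depend on its theorems. For a teacher network and population loss, \cite{Simsek} writes the global minima as a connected union of affine subspaces and counts these subspaces. No such description is available for general finite samples.

\textbf{Topology of sublevel sets.} Most results concern connected components \cite{Freeman,Venturi,Nguyen}, or convexity up to permutation \cite{Entezari}. Barcodes of small networks are computed numerically in \cite{Barannikov}. The closest work is \cite{Bucarelli}, which bounds the total Betti number from above for Pfaffian activations by a quantity superexponential in the width. We know of no earlier result that gives the growth rate for each data set, or an exponential lower bound for almost all labels.

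\textbf{Methods.} Our duality is an instance of the Fourier--Sato transform \cite[\S3.7]{KS}; dual families are used in a similar spirit for systems of quadrics \cite{Agrachev}. Filtering functors by rank comes from generic representation theory \cite{Kuhn}. Using idempotents of the symmetric group to cut free modules out of tensor powers follows J.~Smith's construction in homotopy theory \cite[Appendix C]{Ravenel}. We count such idempotents by a theorem of Coulembier, Ostrik and Tubbenhauer \cite{COT}. Polynomial bounds for quotients of symmetric semialgebraic sets are due to Basu and Riener \cite{Basu}.

\section{Main Results}

\subsection{Preliminaries}

Fix inputs $x_1,\dots,x_n\in\bR^d$ and labels $y\in\bR^n$. A bias is included by appending the coordinate $1$ to the inputs. For a width $m\ge1$ and a parameter $\theta=(a_k,w_k)_{k=1}^m\in\bR^{(d+1)m}$, put
\[
\phi(w)=\big(\sigma(w^\TT x_i)\big)_{i=1}^n,\qquad
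g_m(\theta)=\sum_{k=1}^m a_k\phi(w_k),\qquad
R_m(\theta)=|g_m(\theta)-y|^2 .
\]
The sets we study are
\[
L_m(c)=\{\theta:R_m(\theta)<c\}\quad(c>0),\qquad L_m(0)=\{\theta:R_m(\theta)=0\}.
\]
The symmetric group $S_m$ acts on them by permuting neurons.

We always assume that $\sigma$ is continuous and \emph{tame}. A set or map is tame if it is definable in a fixed o-minimal expansion of the real field \cite{vdD}. This covers exp, tanh, sigmoid, softplus, SiLU, ReLU and GELU \cite{Wilkie,Speissegger}, and excludes the sine.

Coefficients are in $\bF=\mathbb Z/2$ unless stated otherwise. For a locally closed tame set $X$, let
\[
b(X)=\sum_j\dim\Hc^j(X)
\]
be the total dimension of its compactly supported cohomology. If $X$ is a manifold, for example $L_m(c)$ with $c>0$, Poincar\'e duality shows that $b(X)$ is the sum of the ordinary Betti numbers. A non-empty open convex set has $b=1$. The same interpretation holds for global minima with generic labels.

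\begin{lemma}[generic labels]\label{generic}
For all $y$ outside a null set, the following hold for every $m$.
\begin{itemize}
\item[(a)] $b(L_m(0))$ is the sum of the ordinary Betti numbers of $L_m(0)$, and the inclusion $L_m(0)\subset L_m(c)$ is a homotopy equivalence for all sufficiently small $c>0$.
\item[(b)] $L_m(0)=\emptyset$ if $(d+1)m<n$.
\end{itemize}
We call such $y$ generic.
\end{lemma}
\begin{proof}
See Appendix \ref{A-duality}.
\end{proof}

\subsection{Illustration of Main Results}\label{illustration}

We start from the example of \cite{ZZL}. Let $\sigma=\exp$, take the inputs $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$, and let $y=(1,1,0,0)$. The one-neuron network has a critical point whose residual $y-g_1$ is proportional to $e=(2,0,-1,-1)$. Its saddle branches are built from the line
\[
\calM_e=\{w:e^\TT\phi(w)=0\}=\bR\times\{0\}.
\]
If the first entry of $e$ is increased, this line splits into two, and $\calM_e^m$ has $2^m$ components. The global minima detect them. For $m\ge3$, Lemma \ref{examples} shows that
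\[
L_m(0)\ \text{is homotopy equivalent to a wedge of }2^m-3\text{ spheres of dimension }m-3 .
\]
Thus $L_3(0)$ has six components. From $m=4$ on, the set is connected, but every further neuron roughly doubles its number of holes.

For general samples the sets $\calM_e$ change their topology many times as $e$ moves, and their contributions can cancel. The first result says that the growth is nevertheless of the same form.

\begin{thm}[growth rate -- informal]
At each level $c$, the number of holes of $L_m(c)$ grows like $\rho^m$. The base $\rho$ is an integer determined by the family of zero sets $\calM_e$.
\end{thm}

The second result limits the cancellation. Its only hypothesis is that narrow networks cannot solve the task.

\begin{thm}[width forces topology -- informal]
If $r$ neurons are needed to reach the level $c$, then $\rho\ge\sqrt{r/2}-d-1$. Moreover, $\rho\ge2$ as soon as $r>3d+4$.
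\end{thm}

Both are made precise in Theorem \ref{main}.

\section{Saddle Duality and Frame Complexes}\label{tools}

We introduce two tools. The duality replaces $L_m(c)$ by a family of $m$-th powers. The frame complexes measure the cancellation in that family.

\begin{defn}[dual branches]
A family consists of a locally closed tame set $B$ and a closed tame subset $I$ of $B\times\bR^d$. We write $\pi:I\to B$ for the projection, $\calM_e\subset\bR^d$ for its fiber over $e\in B$, and
\[
\calD_m=\{(e,w_1,\dots,w_m):e\in B,\ w_1,\dots,w_m\in\calM_e\}.
\]
The saddle family at level $c\ge0$ is given by
\[
B=\{e\in\bR^n:e^\TT y\ge\sqrt c\,|e|\},\qquad \calM_e=\{w\in\bR^d:e^\TT\phi(w)=0\}.
\]
\end{defn}

To explain the name, let $\theta'$ be a critical point at any width, with residual $e=y-g(\theta')$ and loss $|e|^2\ge c$. Criticality in the output weights gives $e^\TT g(\theta')=0$. Hence $e^\TT y=|e|^2$ and $e\in B$. The fiber $\calM_e$ is then the set $\calM_{\theta'}$ from which \cite{ZZL} builds the saddle branches of $\theta'$.

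\begin{thm}[saddle duality]\label{duality}
For the saddle family at level $c$, every width $m$ and every coefficient field,
\[
\Hc^j(L_m(c))\cong
\begin{cases}
\Hc^{j-m}(\calD_m),&c>0,\\
\Hc^{j+n-m}(\calD_m),&c=0 .
\end{cases}
\]
These isomorphisms commute with $S_m$ up to the sign character.
\end{thm}

\begin{prop}[monotonicity]\label{monotone}
For all $m\ge1$ and $c\ge0$, we have $b(L_m(c))\le b(L_{m+1}(c))$.
\end{prop}
\begin{proof}
Both statements are proved in Appendix \ref{A-duality}.
\end{proof}

Now fix a family. Triangulate $B$ into finitely many open simplices, called cells, over each of which $\pi$ is a trivial bundle. The graded sheaf $\calH=\bigoplus_jR^j\pi_!\bF$ is constant on cells. It is therefore recorded by the graded spaces $H_\alpha=\Hc^*(\calM_e)$, $e\in\alpha$, and by compatible degree-preserving maps $H_\alpha\to H_{\alpha'}$ for $\alpha$ a face of $\alpha'$. Put
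\[
\beta=\max_{e\in B}b(\calM_e).
\]
Let $\calV$ be the category of $\bF$-vector spaces graded in degrees $0,\dots,d$ and of total dimension at most $\beta$, with degree-preserving linear maps. By a \emph{functor} we mean one from $\calV$ to finite-dimensional $\bF$-vector spaces, not necessarily additive. Each functor $F$ gives a finite cochain complex
\[
C^p(F)=\bigoplus_{\dim\alpha=p}F(H_\alpha),
\]
whose differential is the sum of the maps from a cell to the cells of one dimension more that have it as a face. The assignment $F\mapsto C(F)$ is exact.

\begin{defn}[frame complex and frame rank]\label{frame}
A type of rank $t\ge1$ is a sequence of integers $q=(q_1,\dots,q_t)$ with $d\ge q_1\ge\dots\ge q_t\ge0$. Let $A_q$ be $\bF^t$ with its $i$-th basis vector in degree $q_i$, and let $\Gamma_q$ be its group of degree-preserving automorphisms.

A $q$-frame in $V\in\calV$ is an injective degree-preserving linear map $A_q\to V$. Let $P_q(V)$ be the vector space with the $q$-frames as a basis. A map $V\to V'$ sends a frame to the composite if the composite is injective, and to zero otherwise. The frame complex of type $q$ is $Q_q=C(P_q)$. The frame rank $\rho$ of the family is the largest rank of a type with $H^*(Q_q)\ne0$, or $0$ if there is none.
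\end{defn}

Intuitively, $Q_q$ follows a list of independent cohomology classes of $\calM_e$ as $e$ moves, and discards the list when it becomes dependent. The definition does not involve the width, and clearly $\rho\le\beta$.

\section{Topology of Global Minima and Sublevel Sets}

Section \ref{growth} identifies the growth rate with the frame rank and bounds it from below. Section \ref{consequences} draws consequences for barriers, saddles and permutation symmetry.

\subsection{Growth of Betti Numbers}\label{growth}

The simple $\bF[S_m]$-modules $D^\lambda$ are indexed by the partitions $\lambda$ of $m$ into distinct parts. Let $N_\rho(m)$ be the sum of $\dim D^\lambda$ over those with at most $\rho$ parts, with $N_\rho(0)=1$. By \cite{COT}, $N_\rho(m)^{1/m}\to\rho$.

\begin{thm}[growth rate and minimal width]\label{main}
Let $c\ge0$ and suppose $b(L_m(c))\ne0$ for some $m$. (For $c>0$, or for generic $y$, this only says that some $L_m(c)$ is non-empty.) Let $\rho$ be the frame rank of the saddle family at level $c$, and put $s=\rho(2\rho+3d+2)$. Then $1\le\rho\le\beta$ and the following hold.
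\begin{itemize}
\item[(a)] (growth rate) There is a constant $C$ such that
\[
(d+1)^{-\rho}N_\rho(m-s)\le b(L_m(c))\le C\rho^m\qquad\text{for all }m\ge s .
\]
In particular, $\lim_{m\to\infty}b(L_m(c))^{1/m}=\rho$.
\item[(b)] (minimal width) The least $r\ge1$ with $L_r(c)\ne\emptyset$ satisfies $r\le\rho(2\rho+3d+2)$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendices \ref{A-layers}--\ref{A-main}.
\end{proof}

The difficulty is the lower bound. The cohomology of $\calD_m$ is the limit of a spectral sequence, and we know nothing about its differentials. We split this sequence using idempotents of $\bF[S_m]$. For each of the relevant summands we then add at most $s$ neurons, with symmetry types chosen so that one non-zero entry cannot be reached by any differential. There are $\rho^{m+o(m)}$ such summands, which gives (a). The added neurons alone already produce a non-zero class, which gives (b).

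\begin{cor}[global minima]\label{global}
Suppose the vectors $\phi(w)$ span $\bR^n$. For generic $y$, the sum of the Betti numbers of the set of global minima is $\rho^{m+o(m)}$ for an integer
\[
\rho\ge\sqrt{\frac n{2(d+1)}}-d-1 .
\]
If $n>(d+1)(3d+4)$, then $\rho\ge2$.
\end{cor}
\begin{proof}
The spanning hypothesis gives $L_n(0)\ne\emptyset$, and Lemma \ref{generic} gives $r\ge n/(d+1)$. Theorem \ref{main}(b) gives $r\le2(\rho+d+1)^2$ in general, and $r\le3d+4$ if $\rho=1$.
\end{proof}

The spanning hypothesis holds for any distinct inputs when $\sigma$ is not a polynomial and the network has a bias \cite[Theorem 5.1]{Pinkus}. The inputs need not be generic.

\begin{remark}[size of the rate]
Every positive integer is a growth rate: Lemma \ref{examples} gives $\rho=n-1$ and $r=n$ on an open set of samples. For ReLU, $\calM_e$ meets each face of the arrangement of hyperplanes $w^\TT x_i=0$ in a relatively open convex set, so $\beta\le(2n+1)^d$. For fixed $d$, the rate in Corollary \ref{global} then lies between two powers of $n$.
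\end{remark}

\begin{remark}[a linear bound]\label{euler}
If some $L_m(c)$ has non-zero compactly supported Euler characteristic $\chi$, then (b) improves to $r\le2\rho$. Indeed, summing over cells gives $\chi(\calD_m)=\sum_{j\ne0}\gamma_jj^m$ with finitely many integers $\gamma_j$ independent of $m\ge1$. By (a), $\gamma_j=0$ for $|j|>\rho$. If the sum vanished for $m=1,\dots,2\rho$, the Vandermonde determinant would force all $\gamma_j=0$.
\end{remark}

The proof uses only that neurons are added with linear output weights, so it also applies inside a deep network. Consider one hidden layer with $m$ neurons. Let neuron $k$ have incoming parameters $w_k\in\bR^d$ and outgoing weights $a_k\in\bR^{d'}$, and let $\xi$ collect all other parameters. The loss then has the form
\begin{equation}\label{deeploss}
R_m=\calL\Big(\xi,\ \sum_{k=1}^m\phi(\xi,w_k)\,a_k^\TT\Big),\qquad\phi(\xi,w)\in\bR^n .
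\end{equation}

\begin{thm}[deep networks]\label{deep}
Let $\phi$ and $\calL$ in \eqref{deeploss} be continuous and tame, and suppose $\{R_m<c\}$ is non-empty for some $m$. Then the conclusions of Theorem \ref{main} hold for the sets $\{R_m<c\}$, with $\rho$ the frame rank of the family \eqref{deepfamily}.
\end{thm}
\begin{proof}
See Appendix \ref{A-rest}.
\end{proof}

This covers any depth, vector outputs and the cross-entropy loss. The bound on the minimal width depends on the architecture only through the fan-in $d$.

\subsection{Barriers, Saddles and Symmetry}\label{consequences}

We return to two-layer networks. One might expect the holes to become shallow as the width grows, like the barriers between minima studied in \cite{Freeman}. They do not.

\begin{prop}[uniform barriers]\label{barrier}
There is a finite set $\Lambda\subset\bR$, independent of $m$, such that $L_m(c)\subset L_m(c')$ induces an isomorphism in homology whenever $0<c<c'$ and $[c,c']\cap\Lambda=\emptyset$. For generic $y$, there is $c_0>0$, independent of $m$, such that $L_m(0)\subset L_m(c_0)$ induces an isomorphism in homology.
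\end{prop}

The next statement is a deterministic form of the proliferation of saddles proposed in \cite{Dauphin}. The regularizer need not be symmetric; it may be the squared distance to an initialization.

\begin{prop}[forced saddles]\label{saddles}
Let $\sigma$ be smooth, $c>0$ and $m\ge3n$. Let $\Psi\ge0$ be a smooth function with compact sublevel sets. For all sufficiently small $\eta>0$ such that $R_m+\eta\Psi$ is a Morse function, it has at least $b(L_m(c))-1$ strict saddles with value below $c$.
\end{prop}

Finally, the exponential growth of rational homology does not survive the identification of permuted networks.

\begin{prop}[quotient by permutations]\label{quotient}
Let $c>0$, or let $c=0$ and $y$ be generic. The sum of the rational Betti numbers of $L_m(c)/S_m$ is bounded by a polynomial in $m$.
\end{prop}
\begin{proof}
The three propositions are proved in Appendix \ref{A-rest}.
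\end{proof}

\section{Conclusion}

We related the saddle branches of a network to its global minima and sublevel sets by a duality valid at every width. From it we showed that the total Betti number has an integer growth rate, and that this rate is large whenever the task requires many neurons. Width thus connects the set of solutions while making its higher topology exponentially richer.

Our results concern fixed data and mod $2$ coefficients, and they do not imply that gradient descent is slow. It remains open whether the linear bound of Remark \ref{euler} always holds up to a factor depending on $d$, whether the rational Betti numbers have the same growth rate, and how the holes are distributed among dimensions.

\clearpage
\appendix
\section{Appendix}

\subsection{Quoted Results}

All spaces whose cohomology we take are locally compact and finite-dimensional. A space is \emph{acyclic} if $\Hc^*$ vanishes in every degree, and a complex is acyclic if its cohomology does. A closed half-space is acyclic. So are a ray and a solid circular cone, which are homeomorphic to closed half-spaces.

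\begin{itemize}
\item[(F1)] \emph{Triviality and triangulation} \cite[Chapters 8, 9]{vdD}. The target of a continuous tame map has a finite tame partition such that the map is a trivial bundle over each piece. A tame set with a finite tame partition is tamely homeomorphic to a union of open simplices of a finite simplicial complex, with each piece a union of simplices.

\item[(F2)] \emph{Compact supports} \cite[Chapter II]{KS}. An open subset and its complement give a long exact sequence for $\Hc^*$. The functor $R\pi_!$ commutes with base change and satisfies the projection formula. We use two consequences. First, if $X_0\subset X$ is open or closed and $X\setminus X_0$ admits a continuous map with acyclic fibers, then $\Hc^*(X)\cong\Hc^*(X_0)$. Second, for a family, $\Hc^*(\calD_m)\cong\Hc^*(B;(R\pi_!\bF)^{\otimes m})$.

\item[(F3)] \emph{Cellular sheaves} \cite[\S8.1]{KS}, \cite{Curry}. On a locally closed union of open simplices of a finite complex, a sheaf that is constant on cells is the same as a diagram of vector spaces on the face poset. Its compactly supported cohomology is computed by the cellular complex of Section \ref{tools}.

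\item[(F4)] \emph{Smith inequality} \cite[\S II.19]{Bredon}. If $X'$ is the fixed set of an involution of $X$, then $b(X')\le b(X)$.

\item[(F5)] \emph{Symmetric groups} \cite[Theorems 11.5, 12.1]{James}. The modules $D^\lambda$ are absolutely simple. Let $M^\mu$ be the Young permutation module of a partition $\mu$. If $D^\lambda$ is a composition factor of $M^\mu$, then $\lambda$ dominates $\mu$, that is, $\mu_1+\dots+\mu_i\le\lambda_1+\dots+\lambda_i$ for all $i$. Moreover, $D^\lambda$ occurs exactly once in $M^\lambda$.

\item[(F6)] \emph{Number of summands} \cite[Proposition 2.2 and the proof of Theorem 1.9(a)]{COT}. For every integer $\rho\ge1$, $\lim_{m\to\infty}N_\rho(m)^{1/m}=\rho$.
\end{itemize}

\subsection{Duality and Monotonicity}\label{A-duality}

\begin{proof}[Proof of Lemma \ref{generic}]
Apply (F1) to $g_m$. Outside a tame set of dimension less than $n$, the point $y$ is interior to a piece. For small $c>0$, the set $L_m(c)$ is then homeomorphic to the product of $L_m(0)$ with an open ball, with $L_m(0)$ as the central fiber. Taking this product changes neither $b$ nor the homotopy type, and $L_m(c)$ is a manifold. This gives (a). For (b), the image of $g_m$ is a tame set of dimension at most $(d+1)m$. Tame sets of dimension less than $n$ are null, and we exclude countably many of them.
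\end{proof}

\begin{proof}[Proof of Theorem \ref{duality}]
We compute in two ways the cohomology of the closed set
\[
J=\big\{(\theta,e)\in\bR^{(d+1)m}\times\bR^n:\ e^\TT(y-g_m(\theta))\ge\sqrt c\,|e|\big\}.
\]

First fix $\theta$. If $\theta\notin L_m(c)$, the vector $y-g_m(\theta)$ is non-zero and has length at least $\sqrt c$. The admissible $e$ then form a closed half-space, a solid circular cone or a ray, so this fiber is acyclic. The part of $J$ over $L_m(c)$ is the open subset $L_m(c)\times\{0\}$ if $c>0$, and the closed subset $L_m(0)\times\bR^n$ if $c=0$. By (F2), $\Hc^j(J)$ is $\Hc^j(L_m(c))$ in the first case and $\Hc^{j-n}(L_m(0))$ in the second.

Now fix $(e,w_1,\dots,w_m)$. The condition on $a\in\bR^m$ reads
\[
\sum_k a_k\,e^\TT\phi(w_k)\le e^\TT y-\sqrt c\,|e| .
\]
It defines a closed half-space unless every $e^\TT\phi(w_k)$ vanishes. The closed part of $J$ where they all vanish is $\calD_m\times\bR^m$. Hence $\Hc^j(J)\cong\Hc^{j-m}(\calD_m)$.

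All the sets above are $S_m$-invariant, and $S_m$ acts on $\Hc^m(\bR^m)$ by the sign character.
\end{proof}

\begin{proof}[Proof of Proposition \ref{monotone}]
Exchanging the last two neurons is an involution of $L_{m+1}(c)$. The splitting embedding
\[
(a_m,w_m)\mapsto(a_m/2,\,w_m,\,a_m/2,\,w_m)
\]
is a homeomorphism from $L_m(c)$ onto its fixed set. Apply (F4).
\end{proof}

\subsection{Rank Layers and the Upper Bound}\label{A-layers}

Fix a family with frame rank $\rho$. Represent $R\pi_!\bF$ by a bounded complex of sheaves $\calF$. Tensor products over $\bF$ are exact, and $S_m$ acts on the complex $\calF^{\otimes m}$ by permuting factors, with no signs in characteristic $2$. An idempotent $\varepsilon\in\bF[S_m]$ therefore gives a direct summand $\varepsilon\calF^{\otimes m}$, whose cohomology sheaves are the graded pieces of $\varepsilon\calH^{\otimes m}$.

Write $F(V)=\varepsilon V^{\otimes m}$, and let $F^j(V)$ be its part of degree $j$. By (F3), the hypercohomology spectral sequence takes the form
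\begin{equation}\label{ss}
E_2^{p,j}=H^p(C(F^j))\ \Longrightarrow\ \Hc^{p+j}(B;\varepsilon\calF^{\otimes m}),
\end{equation}
with differentials $E_i^{p,j}\to E_i^{p+i,\,j-i+1}$ for $i\ge2$. By (F2), its limit is a direct summand of $\Hc^*(\calD_m)$. Orthogonal idempotents give independent summands.

The group $\Gamma_q$ acts freely on $q$-frames by precomposition. Thus $Q_q$ is a bounded complex of free right $\bF[\Gamma_q]$-modules.

\begin{lemma}[rank layers]\label{layers}
Let $t\ge\max(\rho,1)$, and let $F$ be a functor vanishing on all spaces of dimension less than $t$. If $t>\rho$, then $C(F)$ is acyclic. If $t=\rho$, then
\begin{equation}\label{layerformula}
H^p(C(F))\cong\bigoplus_{q\text{ of rank }t}H^p\big(Q_q\otimes_{\Gamma_q}F(A_q)\big).
\end{equation}
\end{lemma}
\begin{proof}
We use downward induction on $t$. For $t>\beta$ we have $F=0$. For $t\le\beta$, consider the map
\[
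\bigoplus_{q\text{ of rank }t}P_q(V)\otimes_{\Gamma_q}F(A_q)\longrightarrow F(V),\qquad f\otimes z\longmapsto F(f)z .
\]
A non-injective map out of $A_q$ factors through a space of dimension less than $t$, so $F$ sends it to zero. Hence the displayed map is natural in $V$. Both sides vanish if $\dim V<t$. If $\dim V=t$, then $V\cong A_q$ for exactly one $q$, and $P_q(A_q)=\bF[\Gamma_q]$, so the map is an isomorphism.

Its kernel and cokernel thus vanish in dimension less than $t+1$. Since $t+1>\rho$, their complexes are acyclic by induction. Exactness of $C$ now gives \eqref{layerformula} for this $t$. If $t>\rho$, each $Q_q$ in the sum is a bounded acyclic complex of free modules. It is therefore contractible, and the right side vanishes.
\end{proof}

\begin{lemma}[upper bound]\label{upper}
There is a constant $C$ with $b(\calD_m)\le C\rho^m$ for all $m\ge1$.
\end{lemma}
\begin{proof}
By \eqref{ss} with $\varepsilon=1$, it suffices to bound $\dim H^*(C(F))$ for $F(V)=V^{\otimes m}$. The category $\calV$ has finitely many isomorphism classes, so $F$ has a finite composition series. A simple functor $S$ is generated by one vector, and there are at most $2^{\beta^2}$ maps between two objects. Hence $\dim C(S)$ is at most $2^{\beta^2}$ times the number of cells.

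By Lemma \ref{layers}, a composition factor contributes no cohomology unless it is non-zero on some space of dimension at most $\rho$. The number of such factors is at most $\sum_A\dim F(A)=\sum_A(\dim A)^m$, where $A$ runs over the isomorphism classes of dimension at most $\rho$.
\end{proof}

\subsection{Test Functors}

Let $\rho\ge1$ and $E=\bF^\rho$. A tensor product of basis vectors has \emph{weight} $\mu=(\mu_1,\dots,\mu_\rho)$ if the $i$-th basis vector occurs $\mu_i$ times. As a module for the symmetric group, the weight space of $\mu$ is $M^{\mu^+}$, where $\mu^+$ is the decreasing rearrangement of $\mu$. When $E$ is graded as $A_q$, this weight space lies in degree $\mu\cdot q$.

Let $\lambda_1>\dots>\lambda_\rho>0$ be integers with sum $l$. Choose an idempotent $\varepsilon_\lambda\in\bF[S_l]$ that generates the projective cover of $D^\lambda$, and put
\[
Y_\lambda(V)=\varepsilon_\lambda V^{\otimes l}.
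\]

\begin{lemma}[weights]\label{weights}
\leavevmode
\begin{itemize}
\item[(a)] If the weight $\mu$ occurs in $Y_\lambda(E)$, then $\mu_1+\dots+\mu_i\le\lambda_1+\dots+\lambda_i$ for all $i$. The weight $\lambda$ occurs with multiplicity one.
\item[(b)] $Y_\lambda(V)=0$ if $\dim V<\rho$.
\item[(c)] For $q$ of rank $\rho$, the highest non-zero degree of $Y_\lambda(A_q)$ is $\lambda\cdot q$.
\end{itemize}
\end{lemma}
\begin{proof}
For any module $M$, the dimension of $\varepsilon_\lambda M$ is the multiplicity of $D^\lambda$ in $M$. So (a) follows from (F5), because the partial sums of $\mu$ are at most those of $\mu^+$. A weight with $\mu_\rho=0$ violates the inequality for $i=\rho-1$, which gives (b); the case $\rho=1$ is trivial. Since $q$ is non-increasing and $\mu,\lambda$ have equal sums, summation by parts in (a) gives $\mu\cdot q\le\lambda\cdot q$. This proves (c).
\end{proof}

Put $\delta=(\rho,\rho-1,\dots,1)$. Steps 1 and 2 below recover a classical property of the Steinberg module. We include them to keep the proof self-contained.

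\begin{lemma}[a free summand]\label{free}
Let $q$ have rank $\rho$, and let $T$ be the highest-degree part of $Y_\delta(A_q)$. Then the $\Gamma_q$-module $T^{\otimes3}$ has a direct summand isomorphic to $\bF[\Gamma_q]$.
\end{lemma}
\begin{proof}
The group $G=GL_\rho(\bF)$ acts on $Y_\delta(E)$. Let $U$ and $U^-$ be its upper and lower unitriangular subgroups. Let $v$ be the non-zero vector of weight $\delta$, and let the functional $\ell$ take the coefficient of $v$ in the weight decomposition.

\emph{Step 1: a matrix coefficient.} An element of $U$ changes a weight vector only by vectors of other weights whose partial sums are all at least as large. For $U^-$ they are all at most as large. Lemma \ref{weights}(a) therefore gives $uv=v$ for $u\in U$, and $\ell\circ u^-=\ell$ for $u^-\in U^-$.

Over $\bF$, every $g\in G$ can be written as $u^-\Pi u$ with $\Pi$ a permutation matrix. Then $\ell(gv)=\ell(\Pi v)$. The entries of $\delta$ are distinct, so this is $1$ if $\Pi=1$ and $0$ otherwise. Thus $\ell(gv)$ is the indicator function of $U^-U$. Equivalently, it is the product of the leading principal minors of $g$ of orders $1,\dots,\rho-1$.

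\emph{Step 2: the vectors $uv$, $u\in U^-$, are linearly independent.} Let $\Pi_0$ be the order-reversing permutation matrix. For $u\in U^-$, Step 1 gives
\[
\ell(\Pi_0uv)=\prod_{i=1}^{\rho-1}\Delta_i(u),
\]
where $\Delta_i$ is the minor on the last $i$ rows and the first $i$ columns. This product has degree at most $\binom\rho2$ in the $\binom\rho2$ variables $u_{jk}$, $j>k$. A monomial that misses a variable sums to zero over $U^-$. Hence the sum of the product over $U^-$ equals the coefficient of $\prod_{j>k}u_{jk}$.

Give $u_{jk}$ the cost $(j-k)^2$. In a monomial of degree $i$ in $\Delta_i$, the differences $j-k$ add up to $i(\rho-i)$. So the unique cheapest one is the monomial in which they all equal $\rho-i$. The product of these cheapest monomials is $\prod_{j>k}u_{jk}$, which therefore has coefficient $1$. It follows that $\sum_{u\in U^-}uv\ne0$.

Since $U^-$ is a $2$-group, every non-zero left ideal of $\bF[U^-]$ contains a non-zero fixed vector, which must be $\sum_uu$. So the annihilator of $v$ is zero, as claimed. Choose a functional $\ell'$ with $\ell'(v)=1$ and $\ell'(uv)=0$ for $1\ne u\in U^-$.

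\emph{Step 3: a free orbit.} Let $\Pi_1\in\Gamma_q$ reverse the order of the basis within each block of equal $q_i$. Then $\Pi_1^2=1$, $\Pi_1(U\cap\Gamma_q)\Pi_1\subset U^-$, and $v,\Pi_1v\in T$. For $g\in\Gamma_q$, consider
\[
\ell(gv)\,\ell'(gv)\,\ell'(\Pi_1g\Pi_1v).
\]
It equals $1$ for $g=1$. If it is non-zero, the first factor forces $g=u^-u$, the second forces $u^-=1$, and the third then forces $g=1$.

This expression is a linear functional evaluated at $gz$, where $z=v\otimes v\otimes\Pi_1v$. Translating the functional shows that the vectors $gz$, $g\in\Gamma_q$, are linearly independent. They span a copy of $\bF[\Gamma_q]$, which is a direct summand because group algebras of finite groups are self-injective.
\end{proof}

\subsection{The Lower Bound}\label{A-main}

\begin{lemma}[a surviving class]\label{survive}
Suppose the frame rank is $\rho\ge1$. Let $m\ge0$, and let $\varepsilon\in\bF[S_m]$ be an idempotent with $\varepsilon E^{\otimes m}\ne0$. Then there is a type $q^*$ of rank $\rho$ such that, with $\lambda=\delta+3q^*$ and $l=2\rho(\rho+1)+3\sum_iq_i^*$,
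\[
\Hc^*\Big(B;\ (\varepsilon_\delta\otimes\varepsilon_\delta\otimes\varepsilon_\delta\otimes\varepsilon_\lambda\otimes\varepsilon)\,\calF^{\otimes(l+m)}\Big)\ne0 .
\]
\end{lemma}
\begin{proof}
Let $\calQ$ be the non-empty set of types of rank $\rho$ with $H^*(Q_q)\ne0$. For $q\in\calQ$, let $\omega(q)$ be the highest degree of $H^*(Q_q)$, and let $\zeta(q)$ be the highest degree of the non-zero space $\varepsilon A_q^{\otimes m}$.

A bounded complex of projective modules with no cohomology above $\omega$ is the sum of a contractible complex and a complex in degrees at most $\omega$. Hence, for every $\Gamma_q$-module $M$,
\begin{equation}\label{top}
H^p(Q_q\otimes_{\Gamma_q}M)=0\qquad\text{for }p>\omega(q).
\end{equation}
For $p=\omega(q)$, this group is non-zero if $M$ has a non-zero free summand. For types of rank $\rho$ outside $\calQ$, it vanishes for all $p$.

\emph{Choice of $q^*$.} Put $h(q)=\omega(q)+4\,\delta\cdot q+\zeta(q)$, and let $q^*\in\calQ$ maximize $h(q)+\frac32|q|^2$, where $|q|$ is the Euclidean norm. Then $\lambda=\delta+3q^*$ is positive and strictly decreasing. The idempotent in the statement defines the functor
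\[
F(V)=Y_\delta(V)^{\otimes3}\otimes Y_\lambda(V)\otimes\varepsilon V^{\otimes m}.
\]
By Lemma \ref{weights}(c), the highest degree of $F(A_q)$ is $\tau(q)=4\,\delta\cdot q+3\,q^*\cdot q+\zeta(q)$. The integers $\nu(q)=\omega(q)+\tau(q)$ satisfy
\[
\nu(q)=h(q)+\tfrac32|q|^2+\tfrac32|q^*|^2-\tfrac32|q-q^*|^2\le\nu(q^*)-\tfrac32|q-q^*|^2 .
\]
Therefore
\begin{equation}\label{gap}
\nu(q)\le\nu(q^*)-2\qquad\text{for all }q\in\calQ\setminus\{q^*\}.
\end{equation}

\emph{The spectral sequence.} By Lemma \ref{weights}(b), $F$ vanishes in dimension less than $\rho$. So Lemma \ref{layers} turns the second page of \eqref{ss} into
\[
E_2^{p,j}=\bigoplus_{q\in\calQ}H^p\big(Q_q\otimes_{\Gamma_q}F^j(A_q)\big).
\]
By \eqref{top}, the summand of $q$ vanishes unless $p\le\omega(q)$ and $j\le\tau(q)$.

The highest-degree part of $F(A_{q^*})$ is the tensor product of the module $T^{\otimes3}$ of Lemma \ref{free} with a non-zero module. The tensor product of a free module with any module is free, so this part has a non-zero free summand. Hence $E_2^{p,j}\ne0$ at $(p,j)=(\omega(q^*),\tau(q^*))$.

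A differential leaving this position lands in total degree $\nu(q^*)+1$, where the second page is zero. A differential entering it starts in total degree $\nu(q^*)-1$, in a row $j>\tau(q^*)$. There the summand of $q^*$ vanishes because $j>\tau(q^*)$, and the other summands vanish by \eqref{gap}. So the entry survives to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem \ref{duality}, $b(L_m(c))=b(\calD_m)$. Lemma \ref{upper} gives the upper bound. It also shows that $\rho\ge1$, since otherwise all these numbers would vanish.

Let $m\ge0$, and write $1\in\bF[S_m]$ as a sum of orthogonal primitive idempotents. Since $D^\mu$ is absolutely simple, exactly $\dim D^\mu$ of them belong to $D^\mu$. If $\mu$ has at most $\rho$ parts, then $M^\mu$ is a summand of $E^{\otimes m}$, and these idempotents are non-zero on it by (F5). So Lemma \ref{survive} applies to at least $N_\rho(m)$ orthogonal idempotents.

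There are at most $(d+1)^\rho$ types of rank $\rho$. Hence at least $(d+1)^{-\rho}N_\rho(m)$ of these idempotents share the same $q^*$. They give independent non-zero summands of $\Hc^*(\calD_{l+m})$ for a single
\[
l\le2\rho(\rho+1)+3d\rho=s .
\]
By Proposition \ref{monotone},
\[
b(L_{s+m}(c))\ge b(L_{l+m}(c))\ge(d+1)^{-\rho}N_\rho(m).
\]
Together with (F6), this proves (a). Taking $m=0$ shows that $L_s(c)\ne\emptyset$, which is (b).
\end{proof}

\subsection{Deep Networks and Consequences}\label{A-rest}

\begin{proof}[Proof of Theorem \ref{deep}]
Write $g_m=\sum_k\phi(\xi,w_k)a_k^\TT\in\bR^{n\times d'}$. Let $\Omega$ be any locally closed tame set of pairs $(\xi,z)$ with $z\in\bR^{n\times d'}$, and let $X_m(\Omega)$ be the set of parameters with $(\xi,g_m)\in\Omega$. Define a family by
\begin{equation}\label{deepfamily}
\begin{aligned}
B&=\{(\xi,z,e):(\xi,z)\in\Omega,\ e\in\bR^{n\times d'},\ \langle e,z\rangle\ge0\},\\
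\calM_{(\xi,z,e)}&=\{w\in\bR^d:e^\TT\phi(\xi,w)=0\}.
\end{aligned}
\end{equation}
Let $J$ be the set of $(\xi,z,e,(a_k,w_k)_k)$ with $(\xi,z)\in\Omega$ and $\langle e,z-g_m\rangle\ge0$.

With all variables except $e$ fixed, the fiber of $J$ is a closed half-space unless $z=g_m$. The closed part where $z=g_m$ is $X_m(\Omega)\times\bR^{nd'}$. With all variables except the $a_k$ fixed, the fiber is a closed half-space unless every $e^\TT\phi(\xi,w_k)$ vanishes. The closed part where they all vanish is $\calD_m\times\bR^{md'}$. By (F2),
\begin{equation}\label{deepduality}
b(X_m(\Omega))=b(\calD_m).
\end{equation}

Now take $\Omega=\{\calL<c\}$. Then $X_m(\Omega)=\{R_m<c\}$ is open, so it has $b\ne0$ whenever it is non-empty. The proof of Proposition \ref{monotone} is unchanged. Lemmas \ref{upper} and \ref{survive} hold for every family, so the proof of Theorem \ref{main} applies.
\end{proof}

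\begin{proof}[Proof of Proposition \ref{barrier}]
Use the family \eqref{deepfamily} with no $\xi$, with $d'=1$ and $\Omega=\bR^n$, and put $\calL(z)=|z-y|^2$. Triangulate $B$ so that $\pi$ is trivial over each cell $\alpha$, with fiber $\calM_\alpha$. Apply (F1) to the restriction of $\calL$ to each cell. This gives a finite set $\Lambda$ such that all these restrictions are trivial over every interval disjoint from $\Lambda$. No choice so far involves $m$.

Let $[c,c']\cap\Lambda=\emptyset$. The part of $\calD_m$ over $\alpha\cap\{c\le\calL<c'\}$ is homeomorphic to $[c,c')\times Z_\alpha\times\calM_\alpha^m$ for some space $Z_\alpha$. It is acyclic, because $[c,c')$ is. Adding cells in order of dimension, we see that the part of $\calD_m$ over $\{c\le\calL<c'\}$ is acyclic.

By \eqref{deepduality} for $\Omega=\{c\le\calL<c'\}$, the set $L_m(c')\setminus L_m(c)$ is acyclic. So $\Hc^*(L_m(c))\to\Hc^*(L_m(c'))$ is an isomorphism. Under Poincar\'e duality, this is the map in homology induced by inclusion.

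For the last statement, choose $c_0>0$ with $(0,c_0]\cap\Lambda=\emptyset$. For each $m$, factor the inclusion through $L_m(c)$ with $c$ small, and use Lemma \ref{generic}(a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{saddles}]
The homology of $L_m(c)$ is finite-dimensional, so it is carried by a compact subset $K$. For small $\eta$, the function $\tilde R=R_m+\eta\Psi$ has a regular value $c'<c$ with
\[
K\subset\{\tilde R\le c'\}\subset L_m(c).
\]
The homology of the compact middle set surjects onto that of $L_m(c)$. By the Morse inequalities, $\tilde R$ has at least $\dim H_j(L_m(c))$ critical points of index $j$ below $c$. An open subset of Euclidean space has no homology in the top degree. It therefore remains to check that $L_m(c)$ has at most one component.

This is standard (compare \cite{Venturi,Nguyen}). Take two points of $L_m(c)$. By moving output weights at constant output, make each use at most $n$ neurons. As $m\ge3n$, there are $n$ neurons used by neither. Copy the input weights of the first network onto these, and transfer its output weights to the copies. Next move all other input weights to those of the second network. Now interpolate the output weights linearly, which stays in $L_m(c)$ by convexity. Finally move the input weights of the spare neurons.
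\end{proof}

\begin{proof}[Proof of Proposition \ref{quotient}]
The rational homology of the quotient is the $S_m$-invariant part of the rational homology of $L_m(c)$. By Poincar\'e duality and Theorem \ref{duality}, it is isomorphic to the part of $\Hc^*(\calD_m;\mathbb Q)$ on which $S_m$ acts by a fixed character, either trivial or sign. This assumes $c>0$. The case $c=0$ reduces to $c=c_0$, because the proof of Proposition \ref{barrier} works over $\mathbb Q$ and the inclusion is equivariant.

Taking the part belonging to a character is exact over $\mathbb Q$, so it suffices to bound it for each piece $\alpha\times\calM_\alpha^m$. The cohomology of this piece is a shift of $\Hc^*(\calM_\alpha;\mathbb Q)^{\otimes m}$. The group permutes its basis of tensors up to sign, and each orbit contributes at most one dimension. Since $\dim\Hc^*(\calM_\alpha;\mathbb Q)\le\beta$, there are at most $(m+1)^\beta$ orbits.
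\end{proof}

\subsection{Examples}

Let $o(m,j)$ be the number of surjections from $\{1,\dots,m\}$ onto $\{1,\dots,j\}$. For $m\ge t\ge2$, put
\[
\kappa(m,t)=\Big|\sum_{j=1}^{t-1}(-1)^jo(m,j)\Big| .
\]
Then $\kappa(m,3)=2^m-3$, and $\kappa(m,t)\sim(t-1)^m$ as $m\to\infty$.

\begin{lemma}\label{examples}
Let $\sigma=\exp$ and $m\ge t$. In each case below, $L_m(0)$ is a manifold homotopy equivalent to a wedge of $\kappa(m,t)$ spheres of dimension $m-t$.
\begin{itemize}
\item[(a)] The samples are those of Section \ref{illustration}, and $t=3$.
\item[(b)] $d=1$, $x_1<\dots<x_n$, the labels alternate strictly in sign, and $t=n\ge2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $X_t\subset\bR^m$ be the set of vectors with at least $t$ distinct coordinates. The hyperplanes on which two coordinates agree cut $\bR^m$ into relatively open cones. There are $o(m,j)$ cones with $j$ distinct coordinates, and they are dual to the faces of dimension $m-j$ of the permutohedron. So $X_t$ is homotopy equivalent to the $(m-t)$-skeleton of this convex polytope. The skeleton is a wedge of $(m-t)$-spheres, and its Euler characteristic shows that there are $\kappa(m,t)$ of them.

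(a) Write $w_k=(w_{k1},w_{k2})$, and use the coordinates $\tilde a_k=a_k\exp(w_{k1})$, $v_k=\exp(w_{k2})$ and $z_k=\exp(w_{k2}-w_{k1})$. The equations of $L_m(0)$ become
\[
\sum_k\tilde a_k=1,\qquad\sum_k\tilde a_kv_k=0,\qquad\sum_k\tilde a_k/v_k=0,\qquad\sum_k\tilde a_kz_k=1 .
\]
If all $v_k$ lay in a set $\{p,p'\}$ of positive numbers, the first three equations would give
\[
0=\sum_k\tilde a_k\frac{(v_k-p)(v_k-p')}{v_k}=-(p+p'),
\]
which is impossible. If at least three $v_k$ are distinct, these equations have rank $3$ in $\tilde a$. So they define an affine bundle over a copy of $X_3$. The fourth equation has non-zero gradient in $z$, so $L_m(0)$ is a manifold. Moving $z$ linearly to $(1,\dots,1)$ is a deformation retraction of $L_m(0)$ onto the bundle.

(b) By Descartes' rule for exponential sums, a non-zero function $w\mapsto e^\TT\phi(w)$ has at most as many real zeros as $e$ has sign changes. Hence the features of any $n$ distinct weights span $\bR^n$. Also, any $e\ne0$ orthogonal to the features of $n-1$ distinct weights alternates strictly in sign. Then $e^\TT y\ne0$, so $y$ is not in the span of those features. Thus $L_m(0)$ is an affine bundle over $X_n$.
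\end{proof}

\end{document}
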